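# A Dichotomy for Weighted First-Order Model Sampling over Quantifier Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted first-order model sampling asks for a random model of a fixed sentence over a domain of size $n$, drawn with probability proportional to its weight. Two-variable logic with counting admits samplers polynomial in $n$. Where does this tractability end? We answer the question for all quantifier prefixes. Sentences with a prefix in $\exists^*\forall\forall$ or $\exists^*\forall\exists^*$ have exact samplers running in expected polynomial time, although counting their models can be $\#\mathsf P_1$-hard. Every prefix not covered by these two patterns has an unweighted, equality-free sentence to which all first-order sampling problems reduce. Such a sentence cannot be sampled in polynomial time, even approximately, unless $\mathsf{NE}\subseteq\mathsf{BPE}$. The hard side includes the decidable Gödel prefix $\forall\forall\exists$. We also give a quasi-polynomial sampler for all conjunctions of sentences from the tractable side.

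## 1. Introduction

Weighted first-order model counting (WFOMC) sums the weights of the models of a sentence over a finite domain. Weighted first-order model sampling (WFOMS) draws one of those models with probability proportional to its weight. It expresses, for instance, the generation of constrained graphs and of possible worlds of Markov logic networks. A sentence is *sampling liftable* if its sampling problem can be solved in time polynomial in the domain size.

Wang, Pu, Wang and Kuželka [1] proved that $\mathbf C^2$, two-variable logic with counting quantifiers, is sampling liftable. They left two questions open: which other fragments are sampling liftable, and what lower bounds hold for fragments such as $\mathbf{FO}^3$?

The classical way to locate such a boundary is to classify sentences by quantifier prefix. This has been done for satisfiability [2]. It has also been done for WFOMC, where every prefix of length at least three is $\#\mathsf P_1$-hard [3]. We show that the boundary for sampling differs from both.

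Call a sentence *sampling complete* if every WFOMS problem reduces to the uniform sampling of its models (Definition 1).

**Theorem 1.** *Let $Q\in\{\forall,\exists\}^*$.*

*(a) Suppose $Q$ belongs to $\exists^*$, $\exists^*\forall\exists^*$ or $\exists^*\forall\forall$. Then every sentence with prefix $Q$, possibly with equality, is sampling liftable. Its WFOMC has a fully polynomial randomized approximation scheme.*

*(b) Otherwise, some equality-free sentence with prefix $Q$ is sampling complete. Unless $\mathsf{NE}\subseteq\mathsf{BPE}$, this sentence has no polynomial-time sampler, even with total variation error $1-\theta$ for a fixed $\theta>0$.*

Here $\mathsf{NE}$ and $\mathsf{BPE}$ are nondeterministic and bounded-error randomized time $2^{O(n)}$. The completeness statement is unconditional. The consequence needs some assumption, since $\mathsf P=\mathsf{NP}$ would make every sentence sampling liftable [4].

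| Prefixes | Satisfiability without equality [2] | Counting [3] | Sampling (Theorem 1) |
|---|---|---|---|
| $\exists^*\forall\forall$ | decidable | hard | liftable |
| $\exists^*\forall\exists^*$ (Ackermann) | decidable | hard | liftable |
| $\forall\forall\forall$ | decidable | hard | complete |
| $\forall\forall\exists$ (Gödel) | decidable | hard | complete |
| $\forall\exists\forall$ | undecidable | hard | complete |

In particular, equality-free $\mathbf{FO}^3$ with unit weights is as hard to sample as all of first-order logic. The lower bound for full first-order logic in [1] tests whether a model of size $n$ exists. That approach cannot work here, because a finitely satisfiable equality-free sentence has models of every large size. Our hard sentences have models that are easy to construct, and the difficulty lies in their *typical* models.

The main case is $\forall\forall\exists$. Satisfiability for this prefix is decided by constructing models at random [5], which suggests that sampling should be easy. We show that one sentence can make a typical model select a set of logarithmic size, order it, and use the remaining elements to write out a computation addressed by its subsets.

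Our second result covers conjunctions. These include the Scott normal form of $\mathbf{FO}^2$, and statements such as "the graph is properly 3-colored and every vertex lies in a triangle".

**Theorem 2.** *Every conjunction of sentences with prefixes as in Theorem 1(a) has an exact sampler with expected running time $2^{(\log n)^{O(1)}}$.*

Sections 2 and 3 give the definitions. Section 4 proves Theorem 1(a), and Sections 5–7 prove Theorem 1(b). Section 8 proves Theorem 2. Related work and open questions follow in Sections 9 and 10.

## 2. Preliminaries

Vocabularies are finite and relational, with arbitrary arities. The domain is $[n]=\{1,\dots,n\}$, and logarithms are binary. A sentence has *prefix* $Q$ if it consists of the quantifiers $Q$ followed by a quantifier-free formula.

Each predicate $P$ has fixed non-negative rational weights $w(P)$ and $\bar w(P)$. The weight of a structure is the product of $w(P)$ over its true ground atoms and $\bar w(P)$ over its false ones. The WFOMC of a sentence is the total weight of its models.

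Fix a tuple $\mathbf c$ of domain elements, called *parameters*, and let $C$ be the set of its entries. For $X\subseteq[n]\setminus C$, the *site* $X$ is the set of ground atoms whose non-parameter arguments form exactly the set $X$. The sites partition the ground atoms, and each has bounded size. A *value* of a site is a truth assignment to it. The value of $\emptyset$ is the *base*, the value of $\{x\}$ is the *type* of $x$, and the value of $\{x,y\}$ is the *table* of the pair.

## 3. Samplers and Reductions

A *sampler* for a weighted sentence uses fair coins. Given an $n$ for which the WFOMC is positive, it returns a model with probability exactly proportional to its weight. It is *lifted* if its expected running time is polynomial in $n$. Expected time is the appropriate measure because the probabilities need not be dyadic.

**Definition 1.** A sentence $\Gamma$ is *sampling complete* if every WFOMS problem has a lifted sampler with access to independent uniform models of $\Gamma$ over domains of polynomial size.

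A lifted sampler for one such $\Gamma$, under unit weights, therefore gives lifted samplers for all sentences and all weights.

For the upper bounds we may assume that all weights are positive. A predicate with one zero weight can be replaced by a truth value, and two zero weights make the WFOMC zero. After scaling, $w(P)+\bar w(P)=1$. The weights then define a product measure $\mathbb P$ on structures, and the task is to sample from $\mathbb P[\,\cdot\mid\Gamma]$. Domains below any fixed size can be handled by enumeration.

The following lemma is the method of Karp and Luby (see [6]), combined with rejection.

**Lemma 1.** *Let $\Gamma=\exists z_1\dots\exists z_k:\Theta(\mathbf z)$. Suppose each $\mathbf c\in[n]^k$ has an event $E_{\mathbf c}$ that contains all models of $\Theta(\mathbf c)$ and satisfies $\mathbb P[\Theta(\mathbf c)]\ge\mathbb P[E_{\mathbf c}]/2$. Suppose that $\mathbb P[E_{\mathbf c}]$ can be computed, and $\mathbb P[\,\cdot\mid E_{\mathbf c}]$ sampled, in expected time $T(n)$. Then $\Gamma$ can be sampled in expected time $T(n)n^{O(1)}$. Its WFOMC can be approximated within $1\pm\varepsilon$, with probability at least $3/4$, in time $T(n)(n/\varepsilon)^{O(1)}$.*

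*Proof.* Put $Z=\sum_{\mathbf c}\mathbb P[E_{\mathbf c}]$. There are no models exactly when $Z=0$. Otherwise, choose $\mathbf c$ with probability $\mathbb P[E_{\mathbf c}]/Z$ and draw $\mu$ from $\mathbb P[\,\cdot\mid E_{\mathbf c}]$. Accept if $\mathbf c$ is the lexicographically first tuple with $\mu\models\Theta(\mathbf c)$.

Each model $\mu$ of $\Gamma$ is drawn and accepted with probability $\mathbb P[\mu]/Z$. Since $Z\le2n^k\,\mathbb P[\Gamma]$, a round succeeds with probability at least $1/(2n^k)$. Repeating until success gives the sampler. The empirical success rate estimates $\mathbb P[\Gamma]/Z$. ∎

## 4. $\exists^*\forall\forall$ and $\exists^*\forall\exists^*$ are Sampling Liftable

We construct the events required by Lemma 1 for each of the two patterns.

### 4.1. Two Universal Quantifiers

Let $\Theta(\mathbf c)=\forall x\forall y:\psi(\mathbf c,x,y)$, and let $E_{\mathbf c}$ be its set of models. We use the universal two-variable sampler of [1, 7], with types and tables taken over the parameters.

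Fix a base $b$ under which $\psi$ holds on $C\times C$. A type of $x$ is *admissible* if it makes $\psi$ true on $(x,x)$, $(x,c)$ and $(c,x)$ for all $c\in C$. For admissible types $\sigma,\tau$, let $r_{\sigma\tau}$ be the probability that a random table between elements of these types makes $\psi$ true in both directions. The probability that $\Theta(\mathbf c)$ holds with base $b$ and with $n_\tau$ elements of each admissible type $\tau$ is

$$
\mathbb P[b]\binom{n-|C|}{(n_\tau)_\tau}\prod_\tau\mathbb P[\tau]^{n_\tau}\,r_{\tau\tau}^{\binom{n_\tau}{2}}\prod_{\sigma<\tau}r_{\sigma\tau}^{\,n_\sigma n_\tau}.\tag{1}
$$

There are polynomially many choices of $b$ and $(n_\tau)$. Summing (1) gives $\mathbb P[E_{\mathbf c}]$. To sample, choose $b$ and $(n_\tau)$ according to (1) and assign the types to elements uniformly. The remaining sites are then independent and can be drawn one at a time.

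### 4.2. One Universal Quantifier

Let $\Theta(\mathbf c)=\forall x\exists y_1\dots\exists y_\ell:\varphi(\mathbf c,x,\mathbf y)$, and assume $n>|C|$. For a base $b$, let $\mathcal S_b$ be the set of types realized by non-parameter elements in finite models of $\Theta(\mathbf c)$ with base $b$, of any size. This set depends only on $b$ and the equality pattern of $\mathbf c$, so it can be built into the algorithm.

Let $E_{\mathbf c}$ be the event that every non-parameter element has its type in $\mathcal S_b$, where $b$ is the base of the structure. It contains every model. Given the base, it restricts each type separately, so it is easy to measure and to sample.

**Lemma 2.** *If $E_{\mathbf c}$ is non-empty, then $\mathbb P[\Theta(\mathbf c)\mid E_{\mathbf c}]\ge1-ne^{-\Omega(n)}$.*

*Proof.* Condition on a base $b$ with $\mathcal S_b\neq\emptyset$. Fix an element $x$. If it is not a parameter, condition on its type as well. Some finite model with base $b$ contains a counterpart $x'$ of $x$, namely the same parameter or an element of the same type. Choose a witness tuple for $x'$ in that model. Let $Y$ be its set of non-parameter entries other than $x'$. All types in $Y$ belong to $\mathcal S_b$.

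If $Y$ is empty, $x$ already has a witness tuple. Otherwise, form $\Omega(n)$ disjoint groups of $|Y|$ non-parameter elements, avoiding $x$. A group supplies a witness tuple if, together with $C\cup\{x\}$, it copies the substructure on $C\cup\{x'\}\cup Y$. This prescribes boundedly many sites, so its probability is at least a positive constant. Different groups use different sites. Hence $x$ lacks a witness tuple with probability $e^{-\Omega(n)}$. A union bound over $x$ finishes the proof. ∎

*Proof of Theorem 1(a).* Apply Lemma 1 to these two constructions. A prefix in $\exists^*$ is covered by adding a vacuous universal quantifier. ∎

## 5. A Universal Sampling Problem

All three completeness proofs use the same intermediate problem.

A *checker* consists of a finite state set $\Sigma$, a boundary state $\bot\in\Sigma$, a set of rejecting states, and a map $\delta:\{0,1\}\times\Sigma\times\Sigma\to\Sigma$. A word $u\in\{0,1\}^m$ determines the array

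$$
q_{i,j}=\delta(u_j,\,q_{i-1,j},\,q_{i,j-1})\quad(i,j\in[m]),\qquad q_{0,j}=q_{i,0}=\bot .
$$

Let $K_m$ be the set of words whose array contains no rejecting state.

A *witness family* is a sequence of sets $R_n\subseteq\{0,1\}^{L(n)}$, where $L$ is a polynomial and membership is decidable in time polynomial in $n$.

**Lemma 3.** *There is a checker with $0^m\in K_m$ for all $m$ and with the following property. For every witness family there are a polynomial $p$ and a polynomial-time decoder that, given $n$ and a word $u$, either fails or returns a member of $R_n$. If $R_n\neq\emptyset$, $m\ge p(n)$ and $u$ is uniform in $K_m$, then the decoder fails with probability at most $2^{-n}$, and otherwise its output is uniform in $R_n$.*

*Proof.* Cut an infinite binary sequence into consecutive blocks, with block $k$ of length $2k+1$. Read $k$ as a triple $\langle e,n,t\rangle$, using a polynomially bounded pairing function with $k\ge e,n,t$. Block $k$ is *valid* if it is all zero, or if it equals $1v$ and the $e$-th Turing machine accepts $(1^n,v)$ within $t$ steps. Validity is decidable in time polynomial in $k$.

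Take a one-tape machine whose tape initially holds the sequence and which examines the blocks in turn. By clocking each stage and using the usual oblivious simulation [8], we arrange the following. There are fixed, polynomially bounded times $T_1<T_2<\cdots$, with $T_k$ at least the position where block $k$ ends. The machine is in an alarm state at time $T_k$ exactly when block $k$ is invalid. It raises no other alarms, and its head is on the first cell at these times.

Let $c_s(j)$ describe cell $j$ at time $s$, including the head and machine state, with $c_s(j)=\#$ for $j\le0$. A fixed local rule $g$ gives $c_{s+1}(j)=g(c_s(j-1),c_s(j),c_s(j+1))$. Put $\gamma_{i,j}=c_{i-1}(j-i+1)$. Then

$$
\gamma_{i+1,j}=g(\gamma_{i,j-2},\gamma_{i,j-1},\gamma_{i,j}),
$$

and $\gamma_{1,j}$ depends only on $u_j$ and on whether $j=1$. With $\gamma_{0,j}=\#$, the states $q_{i,j}=(\gamma_{i,j},\gamma_{i-1,j},\gamma_{i-1,j-1})$ therefore obey the recurrence of a checker. Declare a state rejecting if its first component shows an alarm.

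An alarm at time $T_k$ appears in position $(T_k+1,T_k+1)$. Thus $u\in K_m$ exactly when every block with $T_k<m$ is valid. For uniform $u\in K_m$, each such block is uniform among its valid values.

Given a witness family, choose a machine $e$ that accepts $(1^n,v)$ exactly when the first $L(n)$ bits of $v$ belong to $R_n$. Let $t(n)\ge L(n)$ be a polynomial bound on its running time, and put $k=\langle e,n,t(n)\rangle$. Block $k$ has $1+|R_n|2^{2k-L(n)}$ valid values, and $2k-L(n)\ge n$. The decoder returns the first $L(n)$ bits of $v$ if the block is a valid $1v$, and fails otherwise. Any polynomial $p(n)>T_k$ will do. ∎

We fix this checker. By adding unreachable states, we make $|\Sigma|$ a power of two.

**Definition 2.** A sentence $\Gamma$ *realizes the checker* if it has models of every large size $N$ and there are $\varepsilon>0$ and a polynomial-time map from its models to words or "fail" such that, for a uniform model over $[N]$:

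1. the map fails with probability $o(1)$;
2. every output word has length at least $N^\varepsilon$;
3. conditioned on having length $m$, the output is uniform in $K_m$.

**Lemma 4.** *A sentence that realizes the checker satisfies both conclusions of Theorem 1(b).*

*Proof.* Take any WFOMS problem and scale its weights to integers. Let $R_n$ consist of the fixed-length encodings of a model together with, for each of its ground literals, an integer between $1$ and that literal's weight. The number of encodings of a model equals its weight, so it suffices to sample $R_n$ uniformly.

Choose a sufficiently large polynomial $N\ge p(n)^{1/\varepsilon}$. Draw a model of $\Gamma$, extract its word, and decode. A round succeeds with probability at least $1/4$, and its output is then exactly uniform in $R_n$. This proves completeness.

Now suppose $\Gamma$ has a polynomial-time sampler with error at most $1-\theta$. Let $R_n$ be the set of certificates for $1^n$ in a unary $\mathsf{NP}$ language. If $R_n\ne\emptyset$, one round finds a certificate with probability at least $\theta-o(1)$. If $R_n=\emptyset$, it never does. Truncating long runs and repeating puts the language in $\mathsf{RP}$. By padding, $\mathsf{NE}\subseteq\mathsf{BPE}$. ∎

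## 6. $\forall\exists\forall$ and $\forall\forall\forall$ are Sampling Complete

Both constructions place the checker's array on pairs of elements. For a binary predicate $\preceq$, write $x\prec z$ for $x\preceq z\land\neg(z\preceq x)$, and $x\sim z$ for $x\preceq z\land z\preceq x$.

A unary predicate $U$ holds the input bits. Two tuples of $\log|\Sigma|$ binary predicates encode states $\alpha(x,z)$ and $\beta(x,z)$. We abbreviate

$$
\begin{aligned}
q(x,z)&:=\delta(U(z),\alpha(x,z),\beta(x,z)),\\
\mathsf{Start}(x,z)&:=\alpha(x,z)=\bot\ \land\ \beta(z,x)=\bot,\\
\mathsf{Step}(y,x,z)&:=\alpha(x,z)=q(y,z)\ \land\ \beta(z,x)=q(z,y).
\end{aligned}
$$

Let $\mathsf{Ok}(x,z)$ say that $q(x,z)$ is not rejecting. These formulas compare states, not domain elements, so they are quantifier-free and equality-free.

### 6.1. The Prefix $\forall\exists\forall$

The next lemma obtains an order without a transitivity axiom. It is used again in Section 7.

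**Lemma 5.** *Let $\preceq$ be a reflexive relation on a finite non-empty set $V$. Let $I\subseteq V$ and $f:V\setminus I\to V$. Suppose that, for all $z\in V$,*

$$
x\preceq z\quad(x\in I),\qquad\qquad x\preceq z\iff f(x)\prec z\quad(x\notin I).
$$

*Then $\preceq$ is a total preorder with least class $I$, and $f(x)$ lies in the class immediately before that of $x$.*

*Proof.* Put $V_x=\{z:x\preceq z\}$ and $V_x^\circ=\{z:x\prec z\}$. For $x\notin I$ we have $V_x=V^\circ_{f(x)}\subsetneq V_{f(x)}$. So iterating $f$ from $x$ reaches $I$ after some number $D(x)$ of steps. We prove $V_x=\{z:D(z)\ge D(x)\}$ by induction on $D(x)$. The case $D(x)=0$ is given.

Assume the claim up to depth $k$, and let $D(y)=k$. It suffices to show that $V_y^\circ=\{z:D(z)>k\}$. If $D(z)\le k$, then $z\preceq y$, so $z\notin V_y^\circ$.

If $D(z)>k$, then $y\preceq z$. Let $z'$ be the iterate of $z$ at depth $k$, so that $V_z\subseteq V^\circ_{z'}$. Since $y\preceq z'$, we have $y\notin V^\circ_{z'}$, and hence $y\notin V_z$. Thus $y\prec z$. ∎

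Let $\Gamma_1$ be $\forall x\exists y\forall z$ applied to the conjunction of

$$
\begin{aligned}
&x\preceq x\ \land\ \mathsf{Ok}(x,z),\\
&I(x)\Rightarrow x\preceq z\land\mathsf{Start}(x,z),\\
&\neg I(x)\Rightarrow(x\preceq z\Leftrightarrow y\prec z)\land\mathsf{Step}(y,x,z),\\
&x\sim z\Rightarrow(U(x)\Leftrightarrow U(z))\land\neg F(x,z).
\end{aligned}
$$

**Theorem 3.** *$\Gamma_1$ realizes the checker.*

*Proof.* By Lemma 5, a model has ordered classes $C_1,\dots,C_m$, and the witness of each element outside $C_1$ lies in the preceding class. The predicate $U$ is constant on classes and so defines a word $u$. Induction on $i+j$ gives $\alpha(x,z)=q_{i-1,j}$ and $\beta(x,z)=q_{i,j-1}$ on $C_i\times C_j$. Hence $u\in K_m$.

Conversely, each ordered partition and each $u\in K_m$ give exactly $2^{N^2-\sum_i|C_i|^2}$ models, one for each choice of $F$. Given the partition, $u$ is therefore uniform in $K_m$.

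If $m<\sqrt N$, then $\sum_i|C_i|^2>N^{3/2}$. So at most $N^N2^N2^{N^2-N^{3/2}}$ models have $m<\sqrt N$. A single linear order with the zero word already gives $2^{N^2-N}$ models. We output $u$ if $m\ge\sqrt N$ and fail otherwise. ∎

### 6.2. The Prefix $\forall\forall\forall$

A universal sentence cannot demand predecessors. We instead reward them with unconstrained atoms. Put $c=2\log|\Sigma|+5$. Let $\Gamma_2$ be the universal closure of the following formulas in $x,y,z$:

$$
\begin{aligned}
&(x\preceq y\lor y\preceq x)\ \land\ (x\preceq y\land y\preceq z\Rightarrow x\preceq z)\ \land\ \mathsf{Ok}(x,z),\\
&I(x)\Rightarrow x\preceq z\land\mathsf{Start}(x,z),\\
&S(y,x)\Rightarrow y\prec x\land\neg(y\prec z\land z\prec x)\land\mathsf{Step}(y,x,z),\\
&F_k(x,y,z)\Rightarrow S(x,y),\qquad G_k(x,z)\Rightarrow I(x)\qquad(k\in[c]),\\
&H_k(x,y,z)\Rightarrow\neg(x\sim y)\qquad(k\in[2c]).
\end{aligned}
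$$

**Theorem 4.** *$\Gamma_2$ realizes the checker.*

*Proof.* The *core* of a model is its reduct to $\preceq,I,S,U,\alpha,\beta$. Let its classes be $C_1,\dots,C_m$, and put $D=\sum_i|C_i|^2-N$. An *orphan* is an element outside $I$ that has no $S$-predecessor. Let $o$ be the number of orphans.

The order allows $I$ only on $C_1$, and $S$ only between consecutive classes. The number of allowed atoms is

$$
|C_1|+\sum_{i<m}|C_i||C_{i+1}|\le\sum_i|C_i|^2=N+D .
$$

Each orphan leaves a different allowed atom false, so $|I|+|S|\le N+D-o$. Put $E=2^{cN^2+2cN(N^2-N)}$. The number of models with this core is

$$
2^{cN(|I|+|S|)+2cN(N^2-N-D)}\le E\,2^{-cN(D+o)}.
$$

Now fix $D$ and $o$. There are at most $N!\,2^N$ ordered partitions, $2^{N+D}$ choices of $I$ and $S$, and $2^N$ choices of $U$. Given these, $\mathsf{Start}$ and $\mathsf{Step}$ determine $\alpha$ and $\beta$ from the values $\alpha(x,\cdot)$ and $\beta(\cdot,x)$ at orphans $x$. This leaves at most $|\Sigma|^{2No}$ choices. The number of models with parameters $D,o$ is thus at most $N!\,E\,2^{3N-4N(D+o)}$.

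If $D=o=0$, the order is linear, $I$ marks its minimum, and $S$ is its successor relation. Each linear order and each word in $K_N$ then give exactly $E$ models. Summing over all $D$ and $o$, the number of models is

$$
N!\,E\,\bigl(|K_N|+O(2^{-N})\bigr),\tag{2}
$$

where the error term counts those with $D+o>0$. We output the word if $D=o=0$ and fail otherwise. ∎

**Remark 1.** The sentence $\neg\Gamma_2$ has prefix $\exists\exists\exists$, so it is sampling liftable. Yet its unweighted model count gives $|K_N|$ by rounding in (2). The ratio $|K_{T_k+1}|/|K_{T_k}|$ gives the number of valid values of block $k$, and hence $|R_n|$ for any witness family. Counting the models of this sentence is therefore $\#\mathsf P_1$-hard under Turing reductions.

## 7. $\forall\forall\exists$ is Sampling Complete

**Theorem 5.** *An equality-free sentence with prefix $\forall\forall\exists$ realizes the checker.*

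### 7.1. A Working Example

Consider

$$
\forall x\forall y\exists z:\ A(z)\land T(x,y,z)\land\bigl(A(y)\Rightarrow\neg F(x,y)\bigr).
$$

Given $|A|=a$, a uniformly random structure satisfies this sentence with probability $(1-2^{-a})^{N^2}2^{-Na}$. The first factor favors large $a$ and the second favors small $a$. They balance near $a=\log N$.

Through its binary relations to $A$, every other element now carries a word of logarithmic length. An existential quantifier over $A$ can say that two words differ. It can therefore express "these elements describe different cells, or their contents agree".

We use this to encode a partial array. No clause demands that every cell be described. Instead, a complete array leaves each element more choices than a partial one, and this will make complete arrays typical. We must also order $A$, and we have only one witness for each ordered pair.

### 7.2. Encoding Tiles

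A *tile* is a triple $t=(b,\alpha,\beta)\in\{0,1\}\times\Sigma^2$ with $\delta(t)$ not rejecting. Let $\mathcal T$ be the set of tiles. A tile $t'=(b',\alpha',\beta')$ *fits below* $t$ if $b'=b$ and $\alpha'=\delta(t)$. It *fits to the right of* $t$ if $\beta'=\delta(t)$.

Let $m=2^a-1$. A *placement* is a triple $(i,j,t)$ with $i,j\in[m]$, where $\alpha=\bot$ if $i=1$ and $\beta=\bot$ if $j=1$. A set of placements is *consistent* if it gives each cell at most one tile and adjacent tiles fit. The consistent sets of size $m^2$, called *tilings*, correspond bijectively to $K_m$.

We encode a placement by the *label* $(i\bmod3,\ j\bmod3,\ t)$ and a word of length $a$. The $k$-th letter of the word contains:

- the $k$-th bits, least significant first, of the four *tracks* $i$, $j$, $i-1$, $j-1$;
- the state of a fixed deterministic finite automaton after reading the first $k$ bit quadruples;
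- three padding bits, all zero.

The automaton verifies that the first two tracks are the successors of the last two. It also computes both residues modulo 3 and whether $i=1$ or $j=1$. Each label therefore has a set of accepting states with the following property: the codes of placements are exactly the label–word pairs with zero padding, a correct run, and an accepting last state. Each placement has one code.

Labels are represented by $g$ unary predicates. A letter $\Lambda(x,y)$ is represented by $h$ binary predicates, three of which are the padding bits. Bit patterns that represent no label or letter count as incorrect.

Elements outside $A$ are called *outer*. An outer element satisfying the unary predicate $\mathsf{Mark}$ is a *marker*. For markers $x,y$ with labels $(\rho,\sigma,t)$ and $(\rho',\sigma',t')$, define the formula $\mathsf{Sep}(x,y,z)$ by cases:

- If $(\rho',\sigma')=(\rho,\sigma)$ and $t'\neq t$, it says that their tracks $(i,j)$ differ at $z$.
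- If $(\rho',\sigma')=(\rho+1,\sigma)$ and $t'$ does not fit below $t$, it says that the tracks $(i,j)$ of $x$ and $(i-1,j)$ of $y$ differ at $z$.
- If $(\rho',\sigma')=(\rho,\sigma+1)$ and $t'$ does not fit to the right of $t$, it says that the tracks $(i,j)$ of $x$ and $(i,j-1)$ of $y$ differ at $z$.
- The last two cases also apply with $x$ and $y$ exchanged.

In all other cases, including when $x$ or $y$ is not a marker, $\mathsf{Sep}$ is true. The five differences of residues are distinct modulo 3, so at most one case applies. Thus $\mathsf{Sep}$ is symmetric in $x$ and $y$, and two encoded placements are consistent exactly when some $z\in A$ satisfies it.

### 7.3. The Sentence

Put $r=4(h+2)$. Define

$$
\Gamma_3=\forall x\forall y\exists z:\ A(z)\land\bigl(O(x,y)\lor O(y,x)\bigr)\land\bigl(A(y)\Rightarrow\neg F(x,y)\bigr)\land\chi(x,y,z).
$$

The quantifier-free formula $\chi$ has four cases.

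**(C1)** For $x,y\in A$, it requires $x\preceq x$ and $S(z,x)$. If $I(x)$, it also requires $x\preceq y\land y\preceq z$. Otherwise it requires $x\preceq y\Leftrightarrow z\prec y$.

**(C2)** For $x\in A$ and $y\notin A$, it requires

$$
\bigl(\neg S(z,x)\land G_1(x,y,z)\bigr)\lor\bigl(\neg(z\sim x)\land G_2(x,y,z)\bigr).
$$

**(C3)** For $x\notin A$ and $y\in A$, it is true unless $x$ is a marker. For a marker, it requires $S(z,y)$, a correct label, and a correct letter $\Lambda(x,y)$ with zero padding. If $\neg I(y)$, the state in $\Lambda(x,y)$ must follow from the state in $\Lambda(x,z)$ on reading the bits in $\Lambda(x,y)$. If $I(y)$, it must follow from the initial state instead, and the state in $\Lambda(x,z)$ must be accepting for the label of $x$.

**(C4)** For $x,y\notin A$, it requires $\mathsf{Sep}(x,y,z)$ if $O(x,y)$ holds, and $T_1(x,y,z)\lor\dots\lor T_r(x,y,z)$ otherwise.

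The predicate $O$ lets each outer pair serve two purposes. At least one direction checks consistency, and the other is available to control the size of $A$.

Let $B$ denote the restriction of $\preceq,S,I$ to $A$. For $x\in A$, put

$$
d(x)=|\{z\in A:S(z,x)\}|+|\{z\in A:z\sim x\}|.
$$

If (C1) holds, then $d(x)\ge2$. Call $B$ *regular* if it satisfies (C1) and $d(x)=2$ for every $x$.

In a regular $B$, each $x$ has a unique $S$-predecessor, which must be its witness for every $y$. Lemma 5 applies, and there are no ties. So $\preceq$ is a linear order with minimum $I$. The $S$-predecessor of the minimum is the maximum, and that of any other element is its immediate predecessor. Conversely, every such structure is regular. For regular $B$, condition (C3) says precisely that each marker encodes a placement.

### 7.4. Typical Models

Let $\mathbb P$ be uniform on all structures over $[N]$. Fix a set $A$ of size $a\ge1$ and a structure $B$ satisfying (C1), and put $\nu=N-a$.

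Let $Z(B)$ be the probability that the marks, labels and words satisfy (C3) and that every outer pair has a witness for $\mathsf{Sep}$ in $A$. Then

$$
\mathbb P[\Gamma_3\mid A,B]=\kappa_N\,2^{-Na}\Bigl(1-\tfrac23\,2^{-ra}\Bigr)^{\binom\nu2}\prod_{x\in A}\bigl(1-2^{d(x)-2a}\bigr)^{\nu}\;Z(B),\tag{3}
$$

where $\kappa_N=2^{-N}(3/4)^{\binom N2}$.

To see this, note that the condition on $F$ contributes $2^{-Na}$. A pair in (C2) needs at least one of $2a-d(x)$ independent atoms to be true. Two distinct outer elements always need a witness for $\mathsf{Sep}$. Given that witness, their $O$- and $T$-atoms succeed with probability

$$
\tfrac14+\tfrac12(1-2^{-ra})=\tfrac34\bigl(1-\tfrac23\,2^{-ra}\bigr).
$$

Every other pair of distinct elements contributes $3/4$ through $O$, and each atom $O(x,x)$ contributes $1/2$. These conditions involve disjoint sets of atoms, which proves (3).

The same argument shows that, given $\Gamma_3$, $A$ and $B$, the marks, labels and words are uniform among those counted by $Z(B)$. Having no markers is always allowed, and a marker has $3a$ padding bits fixed. Hence

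$$
2^{-\nu}\le Z(B)\le2^{-\nu}(1+8^{-a})^\nu.\tag{4}
$$

**Lemma 6.** *With probability $1-o(1)$, a uniform model of $\Gamma_3$ satisfies*

$$
N^{1/(2r)}<2^a<4N^{2/r}.\tag{5}
$$

*Proof.* Let $a_0=\lceil(\log N)/r\rceil$. A given set of size $a_0$ with a given regular $B$ has probability $2^{-O(N)}$. For this choice, the last three factors of (3) are each at least $2^{-O(N)}$, because $2^{-ra_0}\le1/N$ and $a_04^{-a_0}=O(1)$. Thus

$$
\mathbb P[\Gamma_3]\ge\kappa_N2^{-Na_0-O(N)}.
$$

If $a\ge2a_0$, then (3) is at most $\kappa_N2^{-2Na_0}$. If $a\le(\log N)/(2r)$, it is at most $\kappa_Ne^{-\Omega(N^{3/2})}$. Both bounds are $o(\mathbb P[\Gamma_3])$, and they remain valid after averaging over $A$ and $B$. ∎

By the choice of $r$, (5) implies $2^{(h+2)a}=O(\sqrt N)$. The estimates below hold uniformly over all $A$ satisfying (5).

**Lemma 7.** *Given $\Gamma_3$ and a set $A$ satisfying (5), $B$ is regular with probability $1-o(1)$.*

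*Proof.* Put $\eta=4^{1-a}$. An irregular $B$ has $d(x)\ge3$ for some $x$. Compared with a regular structure, the product in (3) is multiplied by at most

$$
\Bigl(\frac{1-2\eta}{1-\eta}\Bigr)^{\nu}\le e^{-\nu\eta}.
$$

By (4), the factor $Z(B)$ grows by at most $e^{\nu8^{-a}}$. There are at most $2^{2a^2+a}$ choices of $B$, all equally likely before conditioning on $\Gamma_3$. The conditional probability of irregularity is therefore at most $2^{2a^2+a}e^{-\nu4^{-a}}$. This tends to zero, since $a=O(\log N)$ and $\nu4^{-a}=\Omega(\sqrt N)$. ∎

**Lemma 8.** *Given $\Gamma_3$, a set $A$ satisfying (5), and a regular $B$, the markers encode a tiling with probability $1-o(1)$. All tilings are equally likely.*

*Proof.* The remaining constraints say exactly that every marker encodes a placement and that the set of these placements is consistent. Before imposing them, the outer elements are independent. Each is a non-marker with probability $1/2$, and a marker with any specified code with probability $\lambda/2$, where $\lambda=2^{-g-ha}$.

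The probability of obtaining exactly a given consistent set of $k$ placements depends only on $k$. This proves that all tilings are equally likely. Write that probability as $2^{-\nu}p_k$, and put $M=m^2$. By a union bound over missing placements,

$$
p_k\le(1+k\lambda)^\nu,\qquad p_M\ge(1+M\lambda)^\nu-M\bigl(1+(M-1)\lambda\bigr)^\nu .
$$

We have $M\lambda\le1$ and $\nu\lambda=\Omega(4^a\sqrt N)$. Therefore

$$
\xi:=\Bigl(\frac{1+(M-1)\lambda}{1+M\lambda}\Bigr)^{\nu}\le e^{-\nu\lambda/2}=e^{-\Omega(M\sqrt N)}.
$$

There are at most $(|\mathcal T|+1)^M$ consistent sets. At least one is a tiling, because $0^m\in K_m$. The conditional probability of fewer than $M$ placements is thus at most

$$
\frac{(|\mathcal T|+1)^M\,\xi}{1-M\xi}=o(1).\qquad∎
$$

*Proof of Theorem 5.* The lower bound in the proof of Lemma 6 shows that $\Gamma_3$ has models of every large size. Given a model, fail unless (5) holds, $B$ is regular, and the markers encode a tiling. Otherwise, output the word of that tiling. By Lemmas 6–8, failure has probability $o(1)$, and the output is uniform in $K_m$ given its length $m=2^a-1$. Finally, $m\ge N^{1/(3r)}$ for large $N$. ∎

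*Proof of Theorem 1(b).* A prefix not covered by part (a) has at least two universal quantifiers. If it has exactly two, an existential quantifier lies between or after them. It therefore contains $\forall\exists\forall$, $\forall\forall\forall$ or $\forall\forall\exists$ as a subsequence. Add vacuous quantifiers to $\Gamma_1$, $\Gamma_2$ or $\Gamma_3$, and apply Lemma 4. ∎

## 8. Sampling Conjunctions

A conjunction as in Theorem 2 can be written as $\exists\mathbf z:\Theta(\mathbf z)$, where

$$
\Theta(\mathbf c)=\bigl(\forall x\forall y:\psi(\mathbf c,x,y)\bigr)\land\bigl(\forall x\exists y_1\dots\exists y_\ell:\varphi(\mathbf c,x,\mathbf y)\bigr).
$$

The first conjunct can make some types rare, so the argument of Lemma 2 no longer applies. We enumerate the structure on the rare elements and obtain the other witnesses at random.

### 8.1. Rare Types and Profiles

Condition on the first conjunct, the base and all types, assuming that this event has positive probability. The remaining sites are independent. Each takes each of its *allowed* values, meaning those of positive probability, with probability at least a constant $p_0>0$. Which values are allowed depends only on the base and the types involved.

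Let $L=\lceil K\log n\rceil$, for a constant $K$ chosen below. A type is *common* if it occurs at least $L$ times, and an element is common if its type is. Let $V$ be the set of the other non-parameter elements, so $|V|=O(\log n)$. Condition also on the values of all sites contained in $V$. We call everything fixed so far the *data*.

A *profile* for an element $x$ consists of a common type and allowed values for the sites $X\cup\{x\}$ with $\emptyset\ne X\subseteq V$. Since arities are bounded, there are $2^{(\log n)^{O(1)}}$ profiles.

A *test structure* extends the fixed structure on $C\cup V$ by at most $\ell+1$ new elements of common types, with allowed values at all sites. It is *over* a set $\mathcal P$ of profiles if all its new elements have profiles in $\mathcal P$.

Call $\mathcal P$ *closed* if each $\pi\in\mathcal P$ is the profile of a new element that has a witness tuple in some test structure over $\mathcal P$. Unions of closed sets are closed. The largest closed set $\mathcal P^*$ can be found in quasi-polynomial time by repeatedly deleting unsupported profiles.

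The data are *feasible* if every common type occurs in $\mathcal P^*$ and every element of $C\cup V$ has a witness tuple in some test structure over $\mathcal P^*$. Let $E_{\mathbf c}$ be the event that the first conjunct holds, the data are feasible, and every common element has its profile in $\mathcal P^*$. The profiles occurring in a model form a closed set. It follows that $E_{\mathbf c}$ contains every model of $\Theta(\mathbf c)$.

### 8.2. Finding Witnesses

**Lemma 9.** *For a sufficiently large constant $K$ and all large $n$, we have $\mathbb P[\Theta(\mathbf c)]\ge\mathbb P[E_{\mathbf c}]/2$.*

*Proof.* Fix feasible data. We first show that membership in $\mathcal P^*$ can be guaranteed by boundedly many sites.

For $\pi\in\mathcal P^*$, choose a test structure supporting it, with new element $x$ of profile $\pi$. Let $V_\pi$ be the set of elements of $V$ in the witness tuple of $x$. Suppose $\pi'$ agrees with $\pi$ on all sites within $V_\pi\cup\{x\}$. Giving $x$ the profile $\pi'$ leaves its witness tuple intact. So $\mathcal P^*\cup\{\pi'\}$ is closed, and $\pi'\in\mathcal P^*$.

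Now condition on $E_{\mathbf c}$. The profiles of the common elements, and the sites containing at least two common elements, remain mutually independent. Fix an element $x$, and condition on its profile if it is common. Take a test structure over $\mathcal P^*$ that supplies a witness tuple for $x$. Let $V_0$ be the set of elements of $V$ among $x$ and this tuple. Let $Y$ be the set of new elements in the tuple other than $x$. If $Y$ is empty, $x$ already has a witness tuple.

Otherwise, choose $\lfloor(L-1)/\ell\rfloor$ disjoint groups of common elements that avoid $x$ and match the types in $Y$. Suppose a group member $y$ stands for an element of $Y$ with profile $\pi$. Before conditioning on $E_{\mathbf c}$, it agrees with $\pi$ on all sites within $V_0\cup V_\pi\cup\{y\}$ with probability at least $p_0^{2^{2\ell+1}}$. This event implies that its profile lies in $\mathcal P^*$, so conditioning can only increase that probability.

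The other sites needed to copy the witness tuple are either already fixed or contain at least two common elements. There are boundedly many of the latter, and each agrees with probability at least $p_0$. Each group therefore succeeds with probability at least a constant $p>0$ that does not depend on $K$. The groups are independent. The probability that some element lacks a witness tuple is at most

$$
n(1-p)^{\lfloor(L-1)/\ell\rfloor},
$$

which is at most $1/2$ when $K$ is large enough. ∎

*Proof of Theorem 2.* Up to permuting the non-parameter elements, the data are specified by the base, the type counts and the structure on $V$. These can be enumerated in quasi-polynomial time.

For each feasible choice, multiply (1) by the conditional probability of the structure on $V$. Multiply also, for every common element, by the conditional probability that its profile lies in $\mathcal P^*$. Summing these products gives $\mathbb P[E_{\mathbf c}]$.

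To sample from $E_{\mathbf c}$, select a choice in proportion to its product and place it on the domain by a uniform permutation. Then draw the profiles, conditioned to lie in $\mathcal P^*$, and the remaining sites independently. Lemmas 1 and 9 complete the proof. ∎

## 9. Related Work

Lifted sampling began with universal two-variable sentences [7] and was extended to $\mathbf C^2$ in [1]. Zou et al. [9] recently reduced the cost of a $\mathbf C^2$ sample to $O(n^2)$ arithmetic operations after preprocessing. Exact samplers have also been given for MSO-definable graphs of bounded treewidth [10]. In all these settings, exact counting is tractable too. Remark 1 shows that sampling does not require this.

Beame et al. [11] found an $\mathbf{FO}^3$ sentence with $\#\mathsf P_1$-complete model counting. Our checker shares their use of a clocked universal machine. Kuusisto and Lutz [3] then classified prefixes for WFOMC with rational weights of either sign. Their result uses Skolemization with negative weights, which does not preserve a sampling distribution.

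The closest lower bounds for approximation are Jaeger's [12]. He proved that approximate inference is hard for equality-free, quantifier-free knowledge bases unless $\mathsf E=\mathsf{NE}$. The ideas of rewarding witnesses and penalizing false identifications, which we use in Section 6, appear in his proof. His weights depend on the domain size, and he does not classify prefixes. Our sentences are fixed and unweighted, and have three quantifiers.

Several other ingredients are classical. Encoding tilings with the prefix $\forall\exists\forall$ goes back to Kahr, Moore and Wang [13]. Lemma 2 follows the random-witness reasoning behind the 0–1 law of Kolaitis and Vardi for the Ackermann class [14]. Gurevich and Shelah [5] use random structures to satisfy equality-free Gödel sentences. Theorem 5 shows that this convenient way of finding a model does not extend to finding a uniformly random one, unless $\mathsf{NE}\subseteq\mathsf{BPE}$.

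## 10. Conclusion and Future Work

Every quantifier prefix is either sampling liftable or complete for first-order sampling. The maximal liftable patterns are $\exists^*\forall\forall$ and $\exists^*\forall\exists^*$. Neither equality nor fixed weights affects the classification.

Two questions remain open. First, we do not know whether the bound in Theorem 2 can be made polynomial, even for conjunctions of $\forall\forall$ and $\forall\exists\exists$ sentences. Second, $\Gamma_1$ uses only unary and binary predicates, whereas $\Gamma_2$ and $\Gamma_3$ use ternary ones. A classification by both prefix and vocabulary would determine whether these are necessary.
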